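\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newlist{romanlist}{enumerate}{1}
\setlist[romanlist]{label=\textup{(\roman*)},leftmargin=*,itemsep=1pt,topsep=2pt}
\newlist{condA}{enumerate}{1}
\setlist[condA]{label=\textup{(A\arabic*)},leftmargin=*,itemsep=1pt,topsep=2pt}
\newlist{condO}{enumerate}{1}
\setlist[condO]{label=\textup{(O\arabic*)},leftmargin=*,itemsep=1pt,topsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
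\newcommand{\Jbar}{\overline{J}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Limits of Local Certificates for\\ Long-Run Average Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent locally checkable proof rule for the long-run average cost of a countable Markov chain is complete for irreducible chains that are positive recurrent and have an integrable cost.
This paper asks whether another rule could do without positive recurrence or integrability.
We show that neither hypothesis can be dropped within two large classes of rules, both of which contain the known rule.
Rules of the first class read the transition probabilities through a bounded number of one-step expectations per state, with arbitrary test functions.
Rules of the second class use finitely many real functions, semialgebraic or more generally o-minimal one-step conditions, and side conditions on signs and limit points.
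For each class we construct one irreducible null recurrent chain with costs in $\{0,1\}$ whose average cost is almost surely $0$, and for which no sound rule of the class certifies any upper bound below $1$.
On chains with at most $d\ge2$ successors per state, a complete rule needs $d-1$ expectations per state, which is enough to determine the kernel.
If the second class is enlarged by integer-valued functions and analytic conditions, completeness still fails for the exact bound on null recurrent chains with two successors per state.
Finally, every sound rule in these classes certifies no finite upper bound for some positive recurrent chain with a nonintegrable cost for which $0$ is a valid upper bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{certificate} reduces a statement about the infinite trajectories of a Markov chain to conditions on single transitions.
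For many qualitative properties of countable chains this reduction loses nothing.
Recurrence~\cite{MSZ78}, almost-sure reachability~\cite{MS25} and almost-sure $\omega$-regular properties~\cite{AGIR26} all have supermartingale certificates that exist whenever the property holds.

Bahari Kordabad, Majumdar, Sathiyanarayana and Soudjani~\cite{BMSS26} ask for the same reduction for bounds on the long-run average cost.
They pose the problem for arbitrary countable chains and give a rule that is sound for all of them.
Their converse theorem assumes that the chain is irreducible and positive recurrent, and that the cost is integrable under the stationary distribution.
These hypotheses are used to construct a solution of the Poisson equation.
One may therefore expect that a rule with more functions, or a rule that does not start from the Poisson equation, can remove them.

We show that neither positive recurrence nor integrability can be removed within two large classes of rules.
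Some restriction on the rules is needed, because one real number can encode all future expected costs of a state (Example~\ref{ex:coding}).
A rule has \emph{width} $k$ if it reads the transition probabilities of each state only through their support and $k$ expectations.
Nothing is assumed about its functions or about the conditions that it imposes on them.
A rule is \emph{tame} if it uses finitely many real functions, its one-step conditions are definable in an o-minimal structure, and its side conditions concern the signs and the limit points of the functions.
Such a rule may read every transition probability, and it may combine polynomials, exponentials and case distinctions.
The rule of~\cite{BMSS26} has width four and is tame.
We also treat \emph{piecewise tame} rules, which may in addition use integer-valued functions and arbitrary analytic functions.

Table~\ref{tab:results} lists the results.
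For rules of finite width and for tame rules the failure is as large as possible.
The cost takes the values $0$ and $1$, its running average tends to $0$ almost surely, and no upper bound below the trivial bound $1$ can be certified.

\begin{table*}[t]
\centering
\caption{Upper Bounds That a Sound Rule Fails to Certify on Some Chain}
\label{tab:results}
\begin{tabular}{llllll}
\toprule
Rule & Chain & Cost & Valid bound & Not certified & Result\\
\midrule
width $k$ & null recurrent, at most $k+2$ successors & in $\{0,1\}$ & $0$ & every $\rho<1$ & Corollary~\ref{cor:width}\\
finite width & a finitely branching tree & in $\{0,1\}$ & $0$ & every $\rho<1$ & Theorem~\ref{thm:tree}\\
tame & null recurrent, three successors & in $\{0,1\}$ & $0$ & every $\rho<1$ & Theorem~\ref{thm:tame}\\
piecewise tame & null recurrent, two successors & in $\{0,1\}$ & $1/m$ & $\rho=1/m$ & Theorem~\ref{thm:routing}\\
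finite width or piecewise tame & positive recurrent & not integrable & $0$ & every $\rho\in\R$ & Theorem~\ref{thm:positive}\\
\bottomrule
\end{tabular}
\end{table*}

\smallskip
\emph{Our approach.}
Every proof starts from an accepted certificate and produces a second chain, with the same graph and the same cost, for which the rule accepts a false bound.
In a null recurrent chain, the average cost can depend on a different comparison at each time scale, and one lost comparison at each of infinitely many scales raises the limit superior from $0$ to $1$.
We place many comparisons behind a narrow interface.
For rules of finite width the interface is one row of the kernel, and linear algebra provides the second chain.
For tame rules it is the boundary of a long path.
The values of the certificate on this boundary range over a space of bounded dimension, and we show that they cannot bound all the holding times on the path, even up to a large factor.

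\emph{Related work.}
The closest work is~\cite{BMSS26}, which is, to our knowledge, the strongest completeness theorem for locally checkable certificates of average costs.
Its counterexamples show that particular conditions of its rule cannot be omitted.
Other negative results also concern a given method, such as lower bounds by induction~\cite{HKKM20} or convergence rates from drift and minorization~\cite{QH21}.
We know of no earlier incompleteness theorem for average costs that applies to a whole class of rules.
Our results are unrelated to undecidability, since neither the certificates nor the rules have to be computable.
Mayr and Munday~\cite{MM23} prove lower bounds on the memory of mean-payoff strategies in countable decision processes.
They study strategies and not certificates, but they also use sequences of gadgets of growing size and scale.

Several of our tools come from other areas.
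Replacing a part of an instance while keeping the labels on its boundary is the standard lower-bound method for proof labeling schemes~\cite{KKP10,GS16}, where labels are measured in bits.
Measuring real messages by their dimension, under a regularity condition that excludes space-filling curves, goes back to the theory of decentralized mechanisms~\cite{MR74,Hurwicz77}.
That finitely many linear tests leave a direction undetected is elementary, and it is applied to convergence diagnostics in~\cite{Smola26}.
The comparison of two sums with infinite means that underlies Section~\ref{sec:traps} is the subject of Erickson's strong law~\cite{Erickson73}.
Lemma~\ref{lem:grid} is a covering estimate of a type familiar in tame geometry~\cite{YC04}.

\emph{Outline.}
Section~\ref{sec:setting} defines the classes of rules, and Section~\ref{sec:traps} gives two probabilistic lemmas.
Sections~\ref{sec:width}, \ref{sec:tame} and~\ref{sec:piecewise} treat rules of finite width, tame rules and piecewise tame rules.
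Section~\ref{sec:positive} treats nonintegrable costs, and Section~\ref{sec:conclusion} states what remains open.

\section{Setting and Problem Statement}
\label{sec:setting}

\subsection{Markov Chains and Proof Rules}

Let $(X_t)_{t\in\N}$ be a Markov chain on a countable set $S$, with kernel $P$ and transition probabilities $p(y\mid x)$.
A \emph{model} is such a chain together with a cost $c:S\to\R$ that satisfies $\E_x|c(X_t)|<\infty$ for all $x$ and $t$.
We write
\begin{equation*}
  A_N=\frac1N\sum_{t=0}^{N-1}c(X_t),\qquad
  \Jbar(x)=\limsup_{N\to\infty}\E_x[A_N].
\end{equation*}
A bound $\rho\in\R$ is \emph{valid} if $\Jbar(x)\le\rho$ for every $x$.
We consider upper bounds only.
The statements for lower bounds follow by changing the sign of the cost.

The \emph{successors} of $x$ are the states $y$ with $p(y\mid x)>0$, and they define the transition graph.
A \emph{reweighting} of a model is a model with the same states, graph and cost, and with transition probabilities $q(y\mid x)$.

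A \emph{rule} specifies which certificates are accepted for a model and a number $\rho$.
It \emph{certifies} $\rho$ if it accepts some certificate.
It is \emph{sound} if it certifies only valid bounds, and \emph{complete} on a class of models if it certifies every valid bound for these models.

\subsection{Classes of Rules}

\begin{definition}[Width]
\label{def:width}
A rule has \emph{width} $k\in\N$ if the following holds whenever it certifies $\rho$ for a model.
For each state $x$ there are $p(\cdot\mid x)$-integrable functions $\phi_{x,1},\dots,\phi_{x,k}:S\to\R$ such that the rule also certifies $\rho$ for every reweighting with
\begin{equation}
\label{eq:match}
  \sum_y q(y\mid x)\,\phi_{x,l}(y)=\sum_y p(y\mid x)\,\phi_{x,l}(y)
\end{equation}
for all $x$ and $l$, the sums being absolutely convergent.
\end{definition}

The test functions $\phi_{x,l}$ may depend on the model and the certificate in any way.
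A rule with $k$ drift inequalities per state has width $k$, whatever further conditions it imposes that do not involve the values of the transition probabilities.

For $f:S\to\R^k$, the \emph{sign pattern} is the map that assigns to each state $x$ the signs of the coordinates of $f(x)$.
The \emph{cluster set} is the set of all limits in $[-\infty,\infty]^k$ of $f$ along sequences of distinct states.

\begin{definition}[Local rule]
\label{def:local}
A \emph{local rule with $k$ functions}, $k\ge1$, has certificates $f:S\to\R^k$ and accepts $f$ if two conditions hold.
\begin{condA}
\item \label{itm:local} At every state $x$, a fixed condition holds for the \emph{local data}, which are $\rho$, $c(x)$, $f(x)$, $p(x\mid x)$ and the pairs $(p(y\mid x),f(y))$ for the successors $y$ of $x$.
For states with $d<\infty$ successors this condition is membership in a subset $D_d$ of a Euclidean space, which is invariant under reordering the successors.
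\item \label{itm:global} A side condition holds, which may depend in any way on $\rho$, the graph, the cost, the sign pattern of $f$ and the cluster set of $f$.
\end{condA}
\end{definition}

Condition~\ref{itm:global} can single out a reference state, require a set to be finite, or require a function to be bounded or to have finite sublevel sets.
On an irreducible chain, scalars in a certificate are represented by functions that are constant along transitions.

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^n$, called \emph{definable}, that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and in which every definable subset of $\R$ is a finite union of points and intervals.
A map is definable if its graph is.
The semialgebraic sets form such a structure.
A larger one contains the exponential function and all analytic functions restricted to compact boxes~\cite{vdDM94}.
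We use the following standard facts~\cite[Ch.~1, 3 and~4]{vdD98}.
\begin{condO}
\item \label{itm:o1} A set described by a first-order formula in definable sets and real constants is definable.
\item \label{itm:o2} The members of a definable family of sets have a bounded number of connected components.
\item \label{itm:o3} Every definable set has a dimension, which is at most $n$ for subsets of $\R^n$.
Sets of dimension zero are finite, the dimension of a finite union is the largest of the dimensions, and definable maps, continuous or not, do not increase the dimension.
\item \label{itm:o4} A definable set of dimension at most $r$ meets all but finitely many of the hyperplanes $\{x_l=\xi\}$ in dimension less than $r$.
It meets an affine space of dimension greater than $r$ in a null set of that space.
\end{condO}

\begin{definition}[Tame rules]
\label{def:tame}
A local rule is \emph{tame} if all the sets $D_d$ are definable in one o-minimal structure.
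It is \emph{piecewise tame} if they are countable unions of sets that are definable in one o-minimal structure.
\end{definition}

No restriction is placed on the condition at states with infinitely many successors.
A piecewise tame rule may require some functions to be integer valued and impose arbitrary predicates on their values.
It may also use the floor function and inequalities between real analytic functions, since an open set is a countable union of compact boxes.

\begin{example}[The known rule]
\label{ex:known}
A certificate of~\cite[Def.~9]{BMSS26} consists of functions $h,w,V,U$, a state $z$, a set $\Inv$ and monotone functions $\nu,\varepsilon$ of one real variable, subject to conditions (L1) to (L7) of that paper.
The values of the transition probabilities at $x$ enter only through the expectations of
\begin{equation*}
  h,\quad w\ind_{\{y\ne z\}},\quad wV\ind_{\{y\ne z\}},\quad w\ind_{\{y\ne z,\ U(y)\ge U(x)\}},
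\end{equation*}
the last two at $x\in\Inv$.
Hence the rule has width four.

It also certifies the same bounds as the following tame rule.
Represent $z$ and $\Inv$ by indicators, and replace $\varepsilon(V(x))$ by $1/Y(x)$ for a new function $Y\ge1$.
Let $U\ge1$ be real valued, and replace the test $U(y)\ge U(x)$ by $U(y)>U(x)-1$.
In place of $\nu$ and $\varepsilon$, require that $U$ and $Y$ are bounded on every sublevel set of $V$, which is a condition on the cluster set.
The one-step conditions are now semialgebraic.
An original certificate, extended by $V=U=Y=1$ outside $\Inv$, satisfies the new conditions.
Conversely, we replace $U$ by $\lfloor U\rfloor$ and obtain $\nu(r)$ and $1/\varepsilon(r)$ as the suprema of $\lfloor U\rfloor$ and $Y$ on $\{V\le r\}$, or as $1$ if this set is empty.
\end{example}

\begin{example}[A degenerate complete rule]
\label{ex:coding}
Fix a bijection $\iota=(\iota_t)_{t\in\N}:\R\to\R^{\N}$.
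Accept $f:S\to\R$ if, at every $x$, we have $\iota_0(f(x))=c(x)$,
\begin{equation*}
  \iota_{t+1}(f(x))=\sum_yp(y\mid x)\,\iota_t(f(y))\quad\text{for all }t,
\end{equation*}
and $\limsup_N\frac1N\sum_{t<N}\iota_t(f(x))\le\rho$.
The equations state that $\iota_t(f(x))=\E_x[c(X_t)]$.
This is a local rule with one function that is sound and complete on all models, and it only restates the definition of $\Jbar$.
\end{example}

The rule of Example~\ref{ex:known} is sound, and it is complete on the irreducible positive recurrent models whose stationary distribution $\pi$ satisfies $\pi(|c|)<\infty$~\cite[Thm.~5]{BMSS26}.

\begin{problem}
\label{prob:main}
Is there a sound rule, of finite width or piecewise tame, that is complete on the irreducible recurrent models with bounded costs?
Is there one that is complete on all irreducible positive recurrent models?
\end{problem}

\section{Competing Traps}
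\label{sec:traps}

In this section the chain is irreducible and recurrent, the cost takes values in $\{0,1\}$, and $z$ is a state with $c(z)=0$.
A \emph{cycle} starts at a visit to $z$ and ends just before the next one.
A \emph{sojourn} at $x$ is a maximal run of consecutive steps at $x$.
Its length is geometric with mean $s(x)=1/(1-p(x\mid x))$, which we call the \emph{holding time} of $x$.

Let $\sigma$ be the hitting time of $z$.
Shifting a trajectory by $\sigma$ changes $A_N$ by at most $\min\{1,\sigma/N\}$.
Hence $\Jbar$ is constant, and it suffices to study the limits of $A_N$ from $z$.

For $i\ge1$ we set $\alpha_i=2^{-(2i-1)^2}$ and $\beta_i=2^{-(2i)^2}$.
Then $\sum_i(\alpha_i+\beta_i)<1$ and
\begin{equation}
\label{eq:ratios}
  \beta_i=2^{1-4i}\alpha_i,\qquad \alpha_{i+1}=2^{-1-4i}\beta_i.
\end{equation}
Our chains have \emph{traps} $a_i$ of cost $0$ and $b_i$ of cost $1$, which a cycle enters with the probabilities $\alpha_i$ and $\beta_i$.
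By~\eqref{eq:ratios}, the chain typically visits $a_i$ many times before it finds $b_i$, and it finds $b_i$ long before $a_{i+1}$.
The first lemma shows that $a_i$ hides the cost of $b_i$ if their holding times agree.

\begin{lemma}[Vanishing average]
\label{lem:zero}
Let $z,a_1,b_1,a_2,b_2,\dots$ be distinct states and let $c$ be the indicator of $\{b_1,b_2,\dots\}$.
Suppose that, for every $i$, a cycle contains at most one sojourn at a state of $\{a_i,b_i\}$, and that it visits $a_i$ and $b_i$ with the probabilities $\alpha_i$ and $\beta_i$.
If $s(a_i)=s(b_i)$ for all $i$ and $\sum_i\alpha_is(a_i)=\infty$, then the chain is null recurrent and $A_N\to0$ almost surely from every state.
\end{lemma}

The second lemma applies when the first sojourn at a costly state outlasts the time spent at zero cost before it.

\begin{lemma}[Maximal average]
\label{lem:one}
Suppose that for every $\eta\in(0,1)$ there are a state $y$ with $c(y)=1$ and a set $\Gamma\subseteq S$ such that, with $\beta$ the probability that a cycle visits $y$,
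\begin{romanlist}
\item a cycle visits $\Gamma$ with probability at most $\eta\beta$,
\item the expected number of steps that a cycle spends at states of cost $0$ outside $\Gamma$ is at most $\eta\beta s(y)$.
\end{romanlist}
Then the chain is null recurrent and $\Jbar=1$ at every state.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:zero} and~\ref{app:one}.

\section{Rules of Finite Width}
\label{sec:width}

\subsection{The Number of Expectations}

A distribution on $d$ points is determined by $d-1$ suitably chosen expectations.
The next theorem shows that one expectation fewer can leave the average cost completely undetermined.

\begin{theorem}[One missing expectation]
\label{thm:width}
Let $d_1,d_2,\ldots\ge2$ be integers.
There is an irreducible null recurrent model with costs in $\{0,1\}$ and with states $o_1,o_2,\dots$ such that
\begin{romanlist}
\item $o_j$ has $d_j$ successors, and every other state has two,
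\item $A_N\to0$ almost surely from every state,
\item if, for each $j$ in an infinite set, at most $d_j-2$ real functions on $S$ are given, then there is a null recurrent reweighting with $\Jbar=1$ at every state that changes only the rows of these $o_j$ and preserves at each of them the expectations of the given functions.
\end{romanlist}
\end{theorem}

\begin{proof}
\emph{Construction.}
Partition the positive integers into consecutive intervals $I_1,I_2,\dots$ with $|I_j|=d_j$.
Define targets $y_0=z$, $y_{2j-1}=o_j$ and $y_{2j}=b_j$, with the weights
\begin{equation*}
  \mu_{2j-1}=\sum_{i\in I_j}\alpha_i,\qquad \mu_{2j}=\beta_j,\qquad \mu_0=1-\sum_{n\ge1}\mu_n.
\end{equation*}
The chain selects a target along a path $e_0=z,e_1,e_2,\dots$.
From $e_n$ it moves to $y_n$ with probability $\mu_n/\sum_{l\ge n}\mu_l$, and otherwise to $e_{n+1}$.
From $o_j$ it moves to $a_i$, $i\in I_j$, with probability $p_i=\alpha_i/\mu_{2j-1}$.
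At $a_i$ and at $b_i$ it stays with probability $1-1/s_i$, where $s_i=2^{i^4}$, and otherwise it returns to $z$.
The cost is the indicator of $\{b_1,b_2,\dots\}$.

A cycle selects $y_n$ with probability $\mu_n$.
Hence the chain is irreducible and recurrent, (i) holds, and Lemma~\ref{lem:zero} gives null recurrence and (ii).
Since $\mu_{2j-1}\le2\alpha_j$, the expected number of steps of a cycle outside the traps is at most $C=\sum_n(n+2)\mu_n<\infty$.

\emph{Reweighting.}
Let $j$ belong to the infinite set in (iii).
The equations
\begin{equation*}
  \sum_{l\in I_j}p_l\delta_l=0,\qquad \sum_{l\in I_j}p_l\delta_l\,\phi(a_l)=0,
\end{equation*}
where $\phi$ runs over the given functions, are at most $d_j-1$ homogeneous equations in $d_j$ unknowns.
We scale a nonzero solution such that $|\delta_l|\le1$ for all $l$ and $\delta_i=-1$ for some $i=i(j)$.
We set
\begin{equation*}
  q(a_l\mid o_j)=p_l\Bigl(1+\bigl(1-\tfrac{\alpha_{i+1}}{\alpha_i}\bigr)\delta_l\Bigr),\qquad l\in I_j.
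\end{equation*}
These numbers are positive, sum to one and preserve the given expectations.
The resulting chain is again irreducible and recurrent.
Its cycles visit every $a_l$ with probability at most $2\alpha_l$, and they visit $a_i$ with probability $\alpha_{i+1}$ whenever $i=i(j)$.

For such an $i\ge2$ let $y=b_i$ and $\Gamma=\{a_l\mid l\ge i\}$.
By~\eqref{eq:ratios}, a cycle visits $\Gamma$ with probability at most
\begin{equation*}
  \alpha_{i+1}+2\sum_{l>i}\alpha_l\le5\alpha_{i+1}=o(\beta_i).
\end{equation*}
A cycle enters at most one trap.
Its expected number of steps of cost $0$ outside $\Gamma$ is therefore at most $C+s_{i-1}$, which is $o(\beta_is_i)$ because $\beta_is_i=2^{i^4-4i^2}$.
Since $i(j)\to\infty$, Lemma~\ref{lem:one} gives (iii).
\end{proof}

\begin{corollary}[The least width of a complete rule]
\label{cor:width}
The following statements hold.
\begin{romanlist}
\item There is an irreducible null recurrent model with costs in $\{0,1\}$ and $A_N\to0$ almost surely for which no sound rule of finite width certifies any $\rho<1$.
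\item For the rules of a given width $k$, the model can be chosen with at most $k+2$ successors per state.
\item For $d\ge2$, the least width of a sound rule that is complete on the models with at most $d$ successors per state is $d-1$.
\end{romanlist}
\end{corollary}

\begin{proof}
Take $d_j=j+1$ for (i) and $d_j=k+2$ for (ii).
If a rule of width $k$ certifies $\rho$, then Theorem~\ref{thm:width} gives a reweighting that satisfies~\eqref{eq:match} and has $\Jbar=1$.
Soundness gives $\rho\ge1$.
Statement (ii) gives the lower bound in (iii).
For the upper bound, restrict the rule of Example~\ref{ex:coding} to the models in question.
It has width $d-1$, because the expectations of the indicators of all successors but one determine a row.
\end{proof}

\subsection{Certificates with Memory}

A common way to strengthen a rule is to add a step counter, an accumulated cost or another function of the history to the state.
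On a tree, every state already determines the path from the root, and such an addition gives an isomorphic chain.
The next theorem therefore shows that memory does not make a rule of finite width complete on all models.

\begin{theorem}[Incompleteness on a tree]
\label{thm:tree}
There is a model whose graph is a finitely branching rooted tree, with costs in $\{0,1\}$ and $\E_x[c(X_t)]\to0$ for every $x$, for which no sound rule of finite width certifies any $\rho<1$.
\end{theorem}

\begin{proof}
We build the tree in stages.
Stage $j\ge1$ begins at a depth $T_j$, with $T_1=0$.
Every state of depth $T_j$ has cost $0$ and $j^2$ equally likely children.
Let $\Omega_j$ be the finite set of the states of depth $T_j+1$.
Starting at this depth, we reserve consecutive windows of depths of the form $[t,(j+1)t)$, one for each set $Z\subseteq\Omega_j$ with $|Z|\le|\Omega_j|/j$.
A state in the window of $Z$ has one child.
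Its cost is $1$ if it belongs to $Z$ or descends from $Z$, and $0$ otherwise.
The next stage begins after the last window.

From the root, the chain passes through a uniformly distributed state of $\Omega_j$.
Hence the expected cost of each step of stage $j$ is at most $1/j$.
Every state is reached from the root with positive probability, and therefore $\E_x[c(X_t)]\to0$ for every $x$.

Suppose that a rule of width $k$ certifies $\rho$, and let $x$ have depth $T_j$.
By Carath\'eodory's theorem, a distribution $\tilde q_x$ on at most $k+1$ children of $x$ gives the $k$ test functions the same expectations as $p(\cdot\mid x)$.
The rows $q(\cdot\mid x)=(1-1/j)\tilde q_x+p(\cdot\mid x)/j$ define a reweighting that satisfies~\eqref{eq:match}.
Let $Z_j\subseteq\Omega_j$ be the union of the supports of the $\tilde q_x$ in stage $j$.
For $j\ge k+1$ we have $|Z_j|\le(k+1)|\Omega_j|/j^2\le|\Omega_j|/j$, and $Z_j$ has a window $[t,(j+1)t)$.
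From any state $x$ of depth $n\le T_j$, the new chain passes through $Z_j$ with probability at least $1-1/j$.
For $N=(j+1)t-n$ this gives $\E_x[A_N]\ge(1-1/j)\,j/(j+1)$.
Hence $\Jbar=1$ for the reweighting, and soundness gives $\rho\ge1$.
\end{proof}

\section{Tame Rules}
\label{sec:tame}

The argument of Section~\ref{sec:width} needs more successors than expectations.
We now use a chain with three successors per state and let the rule read every transition probability.

\subsection{The Two-Sided Chain}

Let $S=\Z$ and $c=\ind_{\{x>0\}}$.
For two sequences $s,s'$ of numbers that are at least $2$, we define a kernel $P_{s,s'}$.
From $0$ the chain moves to $-1$ with probability $\alpha_1$ and to $1$ with probability $\beta_1$, and otherwise it stays.
For $i\ge1$,
\begin{equation}
\label{eq:twosided}
\begin{gathered}
  p(i\mid i)=1-\frac1{s'_i},\qquad
  p(i+1\mid i)=\frac{\beta_{i+1}/\beta_i}{s'_i},\\
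  p(0\mid i)=\frac{1-\beta_{i+1}/\beta_i}{s'_i}.
\end{gathered}
\end{equation}
The negative side is the mirror image, with $\alpha$ and $s$ in place of $\beta$ and $s'$.
The chain is irreducible and recurrent.
With $z=0$, a cycle visits $a_i=-i$ with probability $\alpha_i$ and $b_i=i$ with probability $\beta_i$.

We choose the holding times such that they run through arbitrarily large grids of every dimension.
Enumerate the pairs $(n,L)$ of positive integers.
To each pair in turn, allot the next $nL^n$ positive integers, and divide them into $L^n$ \emph{blocks} of $n$ consecutive integers, indexed by the vectors $v\in\{1,\dots,L\}^n$.
Let $m$ be the largest integer allotted to $(n,L)$, and let $M=M_{n,L}=m/\beta_m$.
With $s_0=1$, we set on the block $\{j+1,\dots,j+n\}$ with the index $v$
\begin{equation}
\label{eq:holding}
  s_{j+l}=s_j\,M^{2(lL+v_l)},\qquad l=1,\dots,n.
\end{equation}
The exponents increase with $l$, and hence $s$ is increasing.
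Every $i$ allotted to $(n,L)$ satisfies
\begin{equation}
\label{eq:M}
  s_i\ge M_{n,L}\ge i/\beta_i.
\end{equation}

\subsection{The Incompleteness Theorem}

An \emph{$L$-grid} in $\R^n$ is given by $L$ pairwise disjoint compact intervals in each coordinate.
Its \emph{boxes} are the $L^n$ products of these intervals.
The intervals may have any lengths and positions.

\begin{lemma}[Missed boxes]
\label{lem:grid}
Let $E\subseteq\R^n$ be definable with $\dim E<n$.
If $L$ is large enough, then every $L$-grid has a box that is disjoint from $E$.
\end{lemma}

Appendix~\ref{app:grid} contains the proof.

\begin{theorem}[One chain defeats all tame rules]
\label{thm:tame}
Let $s$ be given by~\eqref{eq:holding}.
The chain $P_{s,s}$ is irreducible and null recurrent, has three successors per state and rational transition probabilities, and satisfies $A_N\to0$ almost surely from every state.
A tame rule that certifies $\rho$ for it also certifies $\rho$ for a null recurrent reweighting $P_{s,s'}$ with $\Jbar=1$.
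Hence no sound tame rule certifies any $\rho<1$ for $P_{s,s}$.
\end{theorem}

\begin{proof}
The statements on $P_{s,s}$ follow from the construction, \eqref{eq:M} and Lemma~\ref{lem:zero}.
Let a tame rule accept $f:\Z\to\R^k$ for $\rho$.
For every $n>3k+2$ we modify one block of length $n$.

\emph{Holding times that fit a boundary.}
Partition $\R$ into finitely many intervals, one of which is $\{0\}$, such that $\arctan$ varies by at most $1/n$ on each.
Their products partition $(\R^k)^n$ into finitely many cells $\Delta$.
For a cell $\Delta$ and
\begin{equation*}
  \omega=(\theta,\lambda,g_0,g_1,g_{n+1})\in\R^2\times(\R^k)^3,
\end{equation*}
let $R^\Delta_\omega$ be the set of all $u\in\R^n$ with the following two properties.
First, $\theta u_l\ge2$ for every $l$.
Second, there are $g_2,\dots,g_n\in\R^k$ with $(g_1,\dots,g_n)\in\Delta$ such that, for $l=1,\dots,n$, condition~\ref{itm:local} holds for a state with cost $1$ and value $g_l$ that stays, moves to a state with value $g_{l+1}$, and moves to a state with value $g_0$, with the respective probabilities
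\begin{equation}
\label{eq:template}
  1-\frac1{\theta u_l},\qquad
  \frac{\lambda2^{-8l}}{\theta u_l},\qquad
  \frac{1-\lambda2^{-8l}}{\theta u_l}.
\end{equation}
We have $\beta_{i+1}/\beta_i=2^{-8i-4}$.
For $\lambda=2^{-8j-4}$, the numbers~\eqref{eq:template} are therefore the row~\eqref{eq:twosided} of the state $j+l$ with the holding time $\theta u_l$.

If $R^\Delta_\omega$ is nonempty and bounded above in every coordinate, let $\psi^\Delta(\omega)\in\R^n$ be its coordinatewise supremum.
By~\ref{itm:o1}, $\psi^\Delta$ is a definable map on a subset of $\R^{3k+2}$.
Let $E_n$ be the union of the images of these finitely many maps.
By~\ref{itm:o3}, $\dim E_n\le3k+2<n$.

\emph{Choice of the block.}
The set $E_n$ does not depend on $L$.
We take $L$ as in Lemma~\ref{lem:grid}, put $M=M_{n,L}$, and consider the $L$-grid whose intervals in the coordinate $l$ are
\begin{equation*}
  \bigl[M^{2(lL+r)},\,M^{2(lL+r)+1}\bigr],\qquad r=1,\dots,L.
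\end{equation*}
One of its boxes is disjoint from $E_n$.
It has the form $\prod_l[u_l,Mu_l]$ with $u_l=M^{2(lL+v_l)}$ for some index $v$.
Let $\{j+1,\dots,j+n\}$ be the block of $(n,L)$ with this index, let $\Delta$ be the cell that contains $(f(j+1),\dots,f(j+n))$, and let
\begin{equation*}
  \omega=\bigl(s_j,\ 2^{-8j-4},\ f(0),\ f(j+1),\ f(j+n+1)\bigr).
\end{equation*}
Since $f$ is accepted, \eqref{eq:holding} gives $u\in R^\Delta_\omega$.
If every $u'\in R^\Delta_\omega$ satisfied $u'_l\le Mu_l$ for all $l$, then $\psi^\Delta(\omega)$ would be a point of $E_n$ in the box.
Hence some $u'\in R^\Delta_\omega$ has $u'_l>Mu_l$ for at least one $l$.

We give the states of the block the holding times $s'_{j+l}=s_ju'_l$, and we replace $f(j+2),\dots,f(j+n)$ by values $g_2,\dots,g_n$ that witness $u'\in R^\Delta_\omega$.
By~\eqref{eq:M}, the block now contains a state $i$ with
\begin{equation}
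\label{eq:long}
  s'_i>Ms_i\ge i\,s_i/\beta_i.
\end{equation}

\emph{The new certificate is accepted.}
We make this modification for all $n>3k+2$ and leave everything else unchanged.
The modified blocks are disjoint.
This defines a sequence $s'$ and a function $f'$.
The values at $0$ and at the first state of every block are unchanged, and a block can be entered only through its first state.
Hence the local data are unchanged outside the modified blocks, and inside them~\ref{itm:local} holds by the definition of $R^\Delta_\omega$.
By the choice of the cells, $f'$ has the sign pattern of $f$, and $\arctan f'(x)-\arctan f(x)\to0$ in every coordinate as $|x|\to\infty$.
The two functions therefore have the same cluster set, and~\ref{itm:global} holds.
Thus the rule certifies $\rho$ for $P_{s,s'}$.

\emph{The new average.}
Infinitely many $i$ satisfy~\eqref{eq:long}.
For such an $i$ let $y=i$ and $\Gamma=\{-l\mid l>i\}$.
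A cycle visits $\Gamma$ with probability $\alpha_{i+1}=2^{-1-4i}\beta_i$.
Its expected number of steps of cost $0$ outside $\Gamma$ is
\begin{equation*}
  1+\sum_{l\le i}\alpha_ls_l\le2s_i\le\frac2i\,\beta_is'_i.
\end{equation*}
Lemma~\ref{lem:one} shows that $P_{s,s'}$ is null recurrent with $\Jbar=1$.
\end{proof}

\begin{remark}[Pathwise averages]
\label{rem:pathwise}
For costs in $\{0,1\}$, Fatou's lemma shows that $\Jbar=1$ implies $\limsup_NA_N=1$ almost surely.
In Theorems~\ref{thm:width} and~\ref{thm:tame} the original chain has $A_N\to0$ almost surely.
Both theorems therefore also apply to rules that bound $\limsup_NA_N$ almost surely or in expectation.
They use soundness only on null recurrent chains with the given graph, so a separate proof of null recurrence does not help the rule.
\end{remark}

\section{Piecewise Tame Rules}
\label{sec:piecewise}

Lemma~\ref{lem:grid} fails for countable unions of definable sets, and an integer-valued function can indeed name a box of a grid.
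For piecewise tame rules we therefore use models in which the bound depends on many real parameters exactly.

\subsection{Replacing a Finite Unit}

Let $\Sigma_d$ be the set of the probability vectors in $\R^d$ with positive entries.
A \emph{unit} is a finite set $G$ of states of cost $0$, each with finitely many successors, that can be entered from outside only through one state $e\in G$.
The successors of its states are fixed, and their transition probabilities are fixed rational functions of a parameter $u\in\Sigma_d$.
Its \emph{boundary} $\partial G$ consists of $e$ and the successors of $G$ outside $G$.

\begin{lemma}[Replacement]
\label{lem:replace}
For a piecewise tame rule with $k$ functions and a unit $G$, there are countably many definable maps $\psi_r$ from subsets of $\R^{1+k|\partial G|}$ to $\Sigma_d$ with the following property.
Suppose that the rule accepts $f$ for $\rho$ in any model that contains the unit with the parameter $u$.
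Then $u=\psi_r(\rho,f|_{\partial G})$ for some $r$, or the rule also certifies $\rho$ after the parameter of the unit is changed to some $u'\ne u$.
\end{lemma}

\begin{proof}
Order the successors of each state of $G$, and write the sets of~\ref{itm:local} as countable unions of definable pieces.
An index $r$ selects a piece for each state of $G$ and a sign pattern on $G\setminus\{e\}$.
For boundary values $\omega$, let $R^r_{\rho,\omega}$ be the set of all $u\in\Sigma_d$ for which $\omega$ extends to $G$ with the selected signs and with local data in the selected pieces.
If this set has exactly one element, let $\psi_r(\rho,\omega)$ be that element.
The map $\psi_r$ is definable by~\ref{itm:o1}.

An accepted $f$ gives an index $r$ that selects the signs of $f$ and satisfies $u\in R^r_{\rho,\omega}$ for $\omega=f|_{\partial G}$.
If this set contains some $u'\ne u$, we replace $f$ on $G\setminus\{e\}$ by an extension for $u'$.
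This preserves the local data outside $G$, the sign pattern and the cluster set.
Hence the new certificate is accepted.
\end{proof}

\subsection{Routing to Critically Loaded Queues}

\begin{theorem}[Exact bounds]
\label{thm:routing}
Let a sound piecewise tame rule have $k$ functions, and let $m\ge2k+2$ be a power of two.
There is an irreducible null recurrent model with two successors per state, costs in $\{0,1\}$ and $\Jbar=1/m$ at every state, for which the rule does not certify $1/m$.
\end{theorem}

\begin{proof}
Let $m=2^n$, and let $(u_{ij})$ be a matrix with rows $u_1,\dots,u_m\in\Sigma_m$.
The state $z$ is the root of a binary tree of depth $n$ with fair branches and with the leaves $e_1,\dots,e_m$.
Each $e_i$ is the root of a further binary tree of depth $n$.
These $m$ trees share their leaves $(1,1),\dots,(m,1)$ and are otherwise disjoint.
The tree of $e_i$ leads to $(j,1)$ with probability $u_{ij}$, so that its branching probabilities are ratios of sums of entries of $u_i$.
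From $(j,x)$, $x\ge1$, the chain moves to $(j,x+1)$ or $(j,x-1)$ with probability $1/2$ each, where $(j,0)=z$.
The chain is irreducible and null recurrent, and every state has two successors.

Start at $z$.
Let $Y_t=x$ if $X_t=(j,x)$ with $x\ge1$, and let $Y_t=0$ otherwise.
The passage through the trees always takes $2n$ steps.
Hence the law of $(Y_t)$ does not depend on the matrix.
The queue $j$ of each cycle is independent of $(Y_t)$ and has the distribution $\bar u_j=\frac1m\sum_iu_{ij}$.
The probability measures
\begin{equation*}
  \mu_N(F)=\frac1N\sum_{t<N}\Prob_z(Y_t\in F),\qquad F\subseteq\N,
\end{equation*}
have finite supports, and $\mu_N(F)\to0$ for every finite $F$ by null recurrence.
We can therefore choose inductively $N_1<N_2<\cdots$ and consecutive intervals $F_1,F_2,\dots$ of positive integers with $\mu_{N_l}(F_l)\to1$.
Let $W_j$ be the union of the $F_l$ with $l\equiv j\pmod m$.
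Let $c(j,x)=1$ for $x\in W_j$, and let all other costs be $0$.
Then $\E_z[A_N]=\sum_j\bar u_j\,\mu_N(W_j)$, and hence
\begin{equation*}
  \Jbar=\max_j\bar u_j.
\end{equation*}
Thus $1/m$ is a valid bound if and only if the matrix is doubly stochastic.

Suppose that the rule certifies $1/m$ for every positive doubly stochastic matrix.
The tree of $e_i$ without its leaves is a unit with the parameter $u_i$.
A change of this row alone makes the bound false.
By soundness and Lemma~\ref{lem:replace}, there are indices $r_1,\dots,r_m$ with
\begin{equation*}
  u_i=\psi_{r_i}\bigl(1/m,f(e_i),f(1,1),\dots,f(m,1)\bigr)
\end{equation*}
for every $i$.
For fixed indices, these formulas express the matrix as a definable function of $2km$ real numbers.
By~\ref{itm:o3}, countably many definable sets of dimension at most $2km$ then cover the positive doubly stochastic matrices.
These matrices form a nonempty open subset of an affine space of dimension $(m-1)^2>2km$, which contradicts~\ref{itm:o4}.
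\end{proof}

\section{Positive Recurrence without Integrability}
\label{sec:positive}

It remains to treat the hypothesis $\pi(|c|)<\infty$.
We choose a cost that cancels for one distribution of the return time and diverges after every change of finitely many of its probabilities.

\begin{theorem}[Nonintegrable costs]
\label{thm:positive}
Let a sound rule have finite width or be piecewise tame.
There is an irreducible positive recurrent model with $\Jbar\le0$ at every state for which the rule certifies no $\rho\in\R$.
The model has one state with infinitely many successors, and the return time to this state has a geometric tail.
\end{theorem}

\begin{proof}
Let $k$ be the width or the number of functions, and let $d=2k+3$.
The states are $z$, $e$, the integers $1,\dots,d$, and the pairs $(j,l)$ with $1\le l\le j$.
From $z$ the chain moves to $e$ with probability $1/2$ and to $(j,1)$ with probability $2^{-j-1}$.
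From $(j,1)$ it runs deterministically through $(j,2),\dots,(j,j)$ and back to $z$.
From $e$ it moves to $l\in\{1,\dots,d\}$ with probability $u_l$, where $u\in\Sigma_d$, and it then counts down to $1$ and returns to $z$.

Let $\tau$ be the return time to $z$, let $r_u(t)=\Prob_z(\tau>t)$, and let $T_u(\zeta)=\sum_tr_u(t)\zeta^t$.
The sequence $r_u$ is positive and determines $u$, and $r_u(t)=2^{-t}$ for $t\ge d+2$.
The chain is irreducible and positive recurrent, and the renewal equation gives
\begin{equation}
\label{eq:renewal}
  \sum_t\Prob_z(X_t=z)\,\zeta^t=\frac1{(1-\zeta)\,T_u(\zeta)}.
\end{equation}
We define the formal power series
\begin{equation*}
  F(\zeta)=-\sum_{i\ge1}2^{i^4}\zeta^{i^2},\quad
  \sum_{j\ge1}g_j\zeta^j=(1-\zeta)^2T_u(\zeta)F(\zeta).
\end{equation*}
Let the cost $c_u$ be $2^{j+1}g_j$ at $(j,j)$ and $0$ elsewhere.
Within $t$ steps from any state, only finitely many states of nonzero cost can be reached.
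Hence all finite-horizon expectations are finite.

Consider the chain with a parameter $u'$ and the cost $c_u$, and let $C_N=\sum_{t\le N}\E_z[c_u(X_t)]$.
Since $\Prob_z(X_t=(j,j))=2^{-j-1}\Prob_z(X_{t-j}=z)$ for $t\ge j$, \eqref{eq:renewal} gives
\begin{equation}
\label{eq:totals}
  \sum_NC_N\zeta^N=F(\zeta)\,\frac{T_u(\zeta)}{T_{u'}(\zeta)}.
\end{equation}
If $u'=u$, then $C_N\le0$ for all $N$.
From every other state the chain reaches $z$ within a bounded time and at a bounded cost.
Hence $\Jbar\le0$ at every state.

Let $u'\ne u$ and write $T_u/T_{u'}=\sum_lh_l\zeta^l$.
Then $h_0=1$ and some $h_n$ with $n\ge1$ is nonzero.
If all coefficients were nonnegative, then $r_u(t)\ge r_{u'}(t)+h_nr_{u'}(t-n)>r_{u'}(t)$ for all $t\ge n$, which is false for $t\ge d+2$.
We may therefore fix $n$ with $h_n<0$.
The quotient is analytic near $0$, and hence $|h_l|\le B^l$ for some $B\ge1$.
For $i>n$ and $N=i^2+n$, \eqref{eq:totals} gives
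\begin{equation*}
  C_N\ge2^{i^4}|h_n|-i\,2^{(i-1)^4}B^{N}.
\end{equation*}
The second term is $o(2^{i^4})$.
Thus $\Jbar(z)=+\infty$ whenever $u'\ne u$.

Now take the model with the parameter $u$ and the cost $c_u$.
If the rule has width $k$ and certifies some $\rho$, then $d\ge k+2$ provides a $u'\ne u$ in $\Sigma_d$ that preserves the $k$ expectations at $e$.
This contradicts soundness, for every $u$.
If the rule is piecewise tame, we apply Lemma~\ref{lem:replace} to the unit $\{e,1,\dots,d\}$, whose boundary is $\{e,z\}$.
By soundness, every $u$ for which some $\rho$ is certified lies in one of countably many definable sets of dimension at most $2k+1<d-1$.
By~\ref{itm:o4}, almost every $u\in\Sigma_d$ lies in none of them.
\end{proof}

Corollary~\ref{cor:width} and Theorem~\ref{thm:routing} answer the first question of Problem~\ref{prob:main} in the negative, and Theorem~\ref{thm:positive} does the same for the second.

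\section{Conclusion}
\label{sec:conclusion}

Neither positive recurrence nor integrability can be deleted from the completeness theorem of~\cite{BMSS26} by passing to another rule of finite width or to another piecewise tame rule.
For rules of finite width and for tame rules, a single null recurrent chain excludes every nontrivial bound.
The results do not exclude completeness on other subclasses of chains, and they leave two questions open.
Theorem~\ref{thm:routing} concerns the exact bound, and we have not decided whether a piecewise tame rule can certify every $\rho>\sup_x\Jbar(x)$ for all bounded costs.
We also do not know whether Theorem~\ref{thm:positive} holds for piecewise tame rules when every state has finitely many successors.

\appendices

\section{Proof of Lemma~\ref{lem:zero}}
\label{app:zero}

\begin{proof}
The expected length of a cycle is at least $\sum_i\alpha_is(a_i)=\infty$.
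Hence the chain is null recurrent.
We use Doob's maximal inequality for the reversed martingale of sample means.
It states that independent and identically distributed variables $Y_l\ge0$ satisfy
\begin{equation}
\label{eq:maximal}
  \Prob\Bigl(\sup_n\frac1n\sum_{l\le n}Y_l>\lambda\Bigr)\le\frac{\E[Y_1]}{\lambda},\qquad\lambda>0.
\end{equation}

Start at $z$ and fix $i$.
Let $s=s(a_i)=s(b_i)$ and $\theta=\theta_i=\beta_i/(\alpha_i+\beta_i)\le2^{1-4i}$.
Let $sH_l$ be the length of the $l$-th sojourn at a state of $\{a_i,b_i\}$, and let $\xi_l$ be the indicator that this state is $b_i$.
These sojourns lie in different cycles, and hence the pairs $(\xi_l,H_l)$ are independent and identically distributed.
Since the holding times agree, $H_l$ is independent of $\xi_l$, and $\E[\xi_lH_l]=\theta$.
Moreover $\Prob(H_l\le r)\le r$ for all $r>0$, which gives $\E[H_l^{-1/2}]\le\int_0^1r^{-1/2}\,dr=2$.

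We apply~\eqref{eq:maximal} to $\xi_lH_l$ with $\lambda=\theta^{2/3}$ and to $H_l^{-1/2}$ with $\lambda=\theta^{-1/6}$.
Outside an event of probability at most $\theta^{1/3}+2\theta^{1/6}$, we obtain for all $n$
\begin{equation*}
  \frac1n\sum_{l\le n}\xi_lH_l\le\theta^{2/3}
\end{equation*}
and, by Jensen's inequality,
\begin{equation*}
  \frac1n\sum_{l\le n}H_l\ge\Bigl(\frac1n\sum_{l\le n}H_l^{-1/2}\Bigr)^{-2}\ge\theta^{1/3}.
\end{equation*}
Let $A_N^{(i)}$ be the fraction of the first $N$ steps spent at $b_i$.
It is nondecreasing during a sojourn at $b_i$ and nonincreasing otherwise.
At the end of the $n$-th sojourn it is at most $\sum_{l\le n}\xi_lH_l/\sum_{l\le n}H_l$.
Hence $\sup_NA_N^{(i)}\le\theta_i^{1/3}$ outside the exceptional event.

The exceptional probabilities are summable in $i$.
By the Borel--Cantelli lemma, almost surely this bound holds for all but finitely many $i$.
For every fixed $i$, null recurrence gives $A_N^{(i)}\to0$ almost surely~\cite[Thm.~1.10.2]{Norris97}.
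Since $\sum_i\theta_i^{1/3}<\infty$, dominated convergence gives $A_N=\sum_iA_N^{(i)}\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:one}}
\label{app:one}

\begin{proof}
Start at $z$, fix $\eta$, and let $\kappa$ be the index of the first cycle that visits $y$.
It is a stopping time for the sequence of cycles, with $\E[\kappa]=1/\beta$.
Let $Z$ be the number of steps that the first $\kappa$ cycles spend at states of cost $0$ outside $\Gamma$.
By Wald's identity, $\E[Z]\le\eta s(y)$, and these cycles visit $\Gamma$ with probability at most $\eta$.

Let $N=\lceil\sqrt\eta\,s(y)\rceil$.
The first sojourn at $y$ has fewer than $N$ steps with probability at most $(N-1)/s(y)\le\sqrt\eta$.
Suppose that it has at least $N$ steps and that the first $\kappa$ cycles avoid $\Gamma$.
Then every step of cost $0$ before the time $N$ precedes the first visit to $y$ and is counted by $Z$.
Hence
\begin{equation*}
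  \E_z[1-A_N]\le\eta+\sqrt\eta+\frac{\eta s(y)}{N}\le3\sqrt\eta.
\end{equation*}
The left side is at least $1/N$ because $c(z)=0$.
Therefore $N\to\infty$ as $\eta\to0$, and $\Jbar=1$.
A positive recurrent chain would have $\Jbar=\pi(c)\le1-\pi(z)<1$.
Hence the chain is null recurrent.
\end{proof}

\section{Proof of Lemma~\ref{lem:grid}}
\label{app:grid}

\begin{proof}
We prove the following statement by induction on $r\ge0$.
For every definable family of subsets of $\R^n$ there is a constant $C$ such that each member of dimension at most $r$ meets at most $CL^r$ boxes of any $L$-grid.
The lemma follows with $r=n-1$ and $L>C$.

By~\ref{itm:o2}, the members have at most $C_0$ connected components.
A member of dimension zero has at most $C_0$ points, and the boxes are disjoint.
This proves the case $r=0$.

Let $r\ge1$ and let $E$ be a member of dimension at most $r$.
By~\ref{itm:o4}, we can enlarge the intervals of the grid slightly, keeping them compact and disjoint, such that $E\cap\{x_l=\xi\}$ has dimension at most $r-1$ for every endpoint $\xi$ in every coordinate $l$.
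If $E$ meets an enlarged box, then the box contains a component of $E$, or $E$ meets its boundary.
At most $C_0$ boxes are of the first kind.
A box of the second kind meets one of the $2nL$ slices $E\cap\{x_l=\xi\}$.
All slices of all members form a definable family, for which the induction hypothesis gives a constant $C_1$.
Hence $E$ meets at most $C_0+2nL\cdot C_1L^{r-1}\le(C_0+2nC_1)L^r$ boxes.
\end{proof}

\end{document}
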